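# Benign Overfitting of Minimum-Norm Deep ReLU Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-norm interpolation of noisy data can be consistent in high dimension. In fixed dimension, the known results for Sobolev norms, ReLU kernels and shallow ReLU networks are negative. We show that deep ReLU networks behave differently. Consider regression with Gaussian noise on a sphere of any fixed dimension $d\ge48$, using networks of unrestricted width and depth of order $\log\log n$. We prove that every interpolant of minimal path norm converges in $L^1$ to any Hölder continuous target, as $n\to\infty$ outside a set of logarithmic density zero. The proof turns the regularity of a network into decay at high frequencies, as in the theory of the Frequency Principle. It also uses an inequality for interpolants that holds for every function class and input distribution.

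## 1 Introduction

Deep Neural Networks (DNNs) can fit noisy labels exactly and still predict well. Overfitting is called *benign* if the excess risk tends to zero (Bartlett et al., 2020), and *tempered* if it stays positive and bounded (Mallinar et al., 2022). In fixed dimension, the results for standard norms point away from the benign case. Minimum-norm interpolation is inconsistent for Laplace and Sobolev kernels (Rakhlin and Zhai, 2019; Buchholz, 2022), for ReLU tangent kernels (Haas et al., 2023), and for a range of non-Hilbert Sobolev norms (Karhadkar et al., 2026). Shallow ReLU networks with one input are at best tempered (Kornowski et al., 2023; Joshi et al., 2024). Positive results rely on singular kernels (Belkin et al., 2019) or on specially designed activations in a kernel limit (Haas et al., 2023; Radhakrishnan et al., 2023). The last of these works also uses large depth, but finds that ReLU fails in its setting. It has remained open whether a minimum-norm ReLU network can overfit benignly in fixed dimension.

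In this work, we approach the question through the *Frequency Principle*. Luo et al. (2019) explained why DNNs learn low frequencies first. They propagated regularity through the layers, converted it into decay in frequency, and split the loss into a low and a high part. We apply this idea to a whole norm ball instead of a training trajectory. The high part then measures how well a network can correlate with noise. We bound it by the corresponding quantity for the previous layer, with the exact constant $1/2$, and we construct an interpolant that attains this constant.

Several ingredients have precedents. The function spaces come from Neyshabur et al. (2015) and E and Wojtowytsch (2020). Nakhleh and Nowak (2026) showed that their oscillation along lines is controlled uniformly in depth. Our construction multiplies a slowly varying function by a fast carrier, as in Cai et al. (2019). Maiale (2026) used a related modulation to separate one hidden layer from two under a norm constraint. The plan of matching a norm bound with a uniform bound over interpolants follows Koehler et al. (2021), whose argument needs Gaussian features. Barzilai and Shamir (2026) showed that non-Gaussian features can change the outcome. We therefore replace the Gaussian argument with a contraction inequality.

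Our main theorem answers the question affirmatively, with the ordinary ReLU and with all layers optimized. Only the depth changes with $n$. The theorem requires $d\ge48$ and omits a set of sample sizes of logarithmic density zero. The underlying reason for the result is that depth makes narrow spikes almost as cheap as wide ones.

## 2 Preliminaries

We introduce the networks and the assumptions, and then prove the regularity estimates. Constants $c,C>0$ may depend on the dimension, the target, and the number $a$ below. They never depend on the depth or the sample size.

### 2.1 Deep Neural Networks

Let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, and let $\sigma(t)=\max(t,0)$. Define subsets of $C(\mathbb S^d)$ by
$$\mathcal B_1=\{w\cdot x+b:\ |w|+|b|\le1\},\qquad \mathcal B_{L+1}=\overline{\mathrm{conv}}\{\pm\sigma(g):\ g\in\mathcal B_L\}.$$
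The *path norm* at depth $L$ is $\|g\|_{(L)}=\inf\{K>0:g\in K\mathcal B_L\}$.

Thus $\mathcal B_L$ is the closure of the networks with $L-1$ hidden layers of any width whose first-layer preactivations lie in $\mathcal B_1$, and whose later neurons have incoming weights and bias of $\ell^1$ norm at most one. It is compact, convex, symmetric and rotation invariant, and it contains the constant $1$. Its members are 1-Lipschitz and bounded by one.

### 2.2 Data and Minimum-Norm Interpolation

Given data $(x_i,y_i)_{i\le n}$ and a depth $H$, put
$$K_n=\inf\{\|g\|_{(H)}:\ g(x_i)=y_i\text{ for all }i\}.$$
When points $x_1,\dots,x_k$ are understood, we identify a function with its vector of values. For $\mathcal T\subset\mathbb R^k$ and a standard Gaussian vector $\varepsilon$, write
$$\mathsf w(\mathcal T)=k^{-1/2}\,\mathbb E\sup_{t\in\mathcal T}\langle\varepsilon,t\rangle .$$
We use four standard facts. See Vershynin (2018) for the first two, O'Donnell (2014) for the third, and Alon et al. (1997) for the fourth.

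- **(F1)** If $\Phi$ is $\lambda$-Lipschitz on $\mathcal T$, then $\mathsf w(\Phi\mathcal T)\le\lambda\,\mathsf w(\mathcal T)$.
- **(F2)** If $Y_1,\dots,Y_p$ are $\lambda$-Lipschitz functions of $\varepsilon$, then $\mathbb E\max_jY_j\le\max_j\mathbb EY_j+\lambda\sqrt{2\log p}$.
- **(F3)** A polynomial $Y$ of degree $p$ in independent uniform signs satisfies $\mathbb EY^4\le9^p(\mathbb EY^2)^2$. Hence $\mathbb E|Y|\ge3^{-p}(\mathbb EY^2)^{1/2}$.
- **(F4)** There are absolute constants $c,C$ with the following property. Suppose a $[-1,1]$-valued class shatters at most $D\ge1$ points with margin $c\delta$, where $\delta\le1$. Then on any $p$ points it has a sup-norm $\delta$-net of log-cardinality at most $CD\log^2(2p/\delta)$.

### 2.3 Assumptions

**Assumption 1 (data).** The dimension $d\ge48$ is fixed. The inputs $x_i$ are independent with law $\mu$, and $y_i=f(x_i)+\varepsilon_i$. The target $f$ is Hölder continuous with some positive exponent. The $\varepsilon_i$ are independent standard Gaussians, independent of the inputs.

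**Assumption 2 (depth).** For a fixed $a\in(1/2,1)$,
$$H=H_n=\Big\lfloor \frac{a\log\log n}{\log(d/4)}\Big\rfloor .$$

**Assumption 3 (minimal norm).** The estimator $\hat f_n$ is measurable, interpolates the data, and satisfies $\|\hat f_n\|_{(H)}\le(1+o(1))K_n$.

**Remark 1.** Any positive noise level reduces to Assumption 1 by scaling. Assumption 3 covers every exact minimizer, however it is selected.

### 2.4 Regularity

**Lemma 1.** The following bounds hold.

(a) $\|g\|_{(L')}\le2\|g\|_{(L)}$ for $L'\ge L$, and $\||g|\|_{(L+1)}\le2\|g\|_{(L)}$.

(b) If $|g|\le R$ and $\phi$ is Lipschitz on $[-R,R]$, then
$$\|\phi\circ g\|_{(L+1)}\le C_R\big(\|\phi\|_\infty+\|\phi'\|_\infty+\mathrm{TV}(\phi')\big)(1+\|g\|_{(L)}).$$

(c) If $p\le d+1$ and $|g_j|\le R$, then $\|g_1\cdots g_p\|_{(L+1)}\le C_R(1+\sum_j\|g_j\|_{(L)})$.

(d) Let $M\ge1$, and let $F$ be a function of $p\le d+1$ coordinates, supported in a fixed ball of $\mathbb R^p$. If its derivatives of each order $j\le p+3$ are $O(M^j)$, then $\|F\|_{(2)}\le CM^{p/2+2}$.

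*Proof.* Part (a) follows from $g=\sigma(g)-\sigma(-g)$, $|g|=\sigma(g)+\sigma(-g)$ and $\sigma\circ\sigma=\sigma$.

For (b), use
$$\phi(t)=\phi(-R)+\phi'(-R+)\sigma(t+R)+\int_{(-R,R)}\sigma(t-s)\,\mathrm d\phi'(s).$$

For (c), polarization writes the product as a fixed linear combination of the powers $(\sum_j\pm g_j)^p$. Apply (b).

For (d), write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. By (b), a cosine of frequency $\omega$ has norm at most $C\langle\omega\rangle^2$. As in Barron (1993), Fourier inversion and Cauchy–Schwarz give
$$\|F\|_{(2)}\le C\int\langle\omega\rangle^2|\hat F|\le C\big\|\langle\omega\rangle^2\langle\omega/M\rangle^{-p-3}\big\|_{L^2}\big\|\langle\omega/M\rangle^{p+3}\hat F\big\|_{L^2}\le CM^{p/2+2}.\qquad\square$$

**Lemma 2.** On any finite list of points, $\mathsf w(\mathcal B_L)\le2^L$. For $\delta\le1$, the set $\mathcal B_L$ contains a sup-norm $\delta$-net of log-cardinality at most $C4^L\delta^{-2}\log^2(2/\delta)$.

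*Proof.* Directly, $\mathsf w(\mathcal B_1)\le2$. Since $0\in\sigma(\mathcal B_L)$, (F1) gives $\mathsf w(\mathcal B_{L+1})\le2\mathsf w(\sigma(\mathcal B_L))\le2\mathsf w(\mathcal B_L)$.

If $k$ points are shattered with margin $\delta$, then $\delta\sqrt{2k/\pi}\le2^L$. Apply (F4) on a $c\delta$-net of the sphere and use the Lipschitz bound. $\square$

For a power of two $M$, cut each facet of $[-1,1]^{d+1}$ into $M^d$ equal cubes and project them radially to the sphere. This gives nested partitions $\mathcal Q_M$ with $\mu(Q)\asymp M^{-d}$ for $Q\in\mathcal Q_M$. Functions that are linear on each cell will serve as the frequencies below $M$. The next lemma bounds what remains, uniformly in width and depth.

**Lemma 3 (regularity implies decay).** For every $L$ and $g\in\mathcal B_L$,
$$\sum_{Q\in\mathcal Q_M}\ \inf_{w}\ \sup_{x\in Q}|g(x)-w\cdot x|\le CM^{d-2}.$$

*Proof.* We use the familiar representation of a ReLU network as a difference of convex functions. Precisely, $g=U-V$ on the sphere, where $U,V$ are convex, positively homogeneous and 1-Lipschitz on $\mathbb R^{d+1}$. For $L=1$, replace the bias $b$ by $b|x|$. The property survives sign changes, convex combinations and limits. It survives the activation because $\sigma(U-V)=\max(U,V)-V$.

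By homogeneity, it suffices to approximate the convex function $\tilde U(z)=U(z,1)$ by affine functions on cubes of side $h=2/M$. For a cube with center $z$, put
$$D_j(z)=\tilde U(z+dhe_j)+\tilde U(z-dhe_j)-2\tilde U(z).$$
Subtract a supporting affine function at $z$. The difference is convex and nonnegative, and is at most $\max_jD_j(z)$ at the points $z\pm dhe_j$. The same bound holds on their convex hull, which contains the cube.

Along a row in direction $j$, the sum of the $D_j(z)$ splits into $d$ telescoping sums, each at most $2dh$. There are $M^{d-1}$ rows in each direction. $\square$

The last lemma shows that oscillating patterns become cheaper with depth. Define
$$\gamma_2=2,\qquad \frac1{\gamma_{L+1}}=\frac d{4\gamma_L}+\frac12,\qquad\text{so that}\quad\gamma_L\asymp(4/d)^L. \tag{1}$$
Fix a smooth $\psi_1:\mathbb R\to[0,1]$ that equals one on $[-1,2]$ and is supported in $[-2,3]$. Let $\psi(z)=\prod_{j\le d}\psi_1(z_j)$, where $z$ consists of any $d$ of the coordinates of $x$. For real $M\ge1$, put
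$$F_c=\sum_{\nu\in\mathbb Z^d}c_\nu\psi(Mz-\nu),\qquad \Gamma_L(M)=\sup_{|c|_\infty\le1}\|F_c\|_{(L)}.$$

**Lemma 4.** Let $L\ge2$.

(a) Let $2\le q\le M$ be an integer. For $\alpha\in\mathbb Z^d$, let $c^\alpha$ be the restriction of $c$ to the block $q\alpha+\{0,\dots,q-1\}^d$. Then
$$\|F_c\|_{(L+1)}\le C\big(\Gamma_L(M/q)+M^2\big)\sup_\alpha|c^\alpha|_2.$$

(b) $\Gamma_L(M)\le C^LM^{d/2+\gamma_L}$.

*Proof.* (a) Take independent signs $\eta_{j,l}$ for $j\le d$ and $0\le l<q$. Put $\eta_r=\prod_j\eta_{j,r_j}$. These products are orthonormal. By (F3) and the Hahn–Banach theorem in $L^1$, there are functions $b_\alpha(\eta)$ with
$$\mathbb E[b_\alpha\eta_r]=c_{q\alpha+r},\qquad |b_\alpha|\le3^d|c^\alpha|_2.$$
Fix a residue class $e$ of $\alpha$ modulo 5, and set
$$u=\sum_{\alpha\equiv e}b_\alpha\,\psi(Mz/q-\alpha),\qquad v_j=\sum_{l:\ \lfloor l/q\rfloor\equiv e_j}\eta_{j,\,l\bmod q}\ \psi_1(Mz_j-l).$$
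On the support of a bump from a block $\alpha\equiv e$, we have $Mz/q-\alpha\in[-1,2]^d$, so $u=b_\alpha$ there. Hence $\mathbb E[uv_1\cdots v_d]$ is exactly the part of $F_c$ from these blocks.

Lemma 1(a,b) gives $\|v_j\|_{(L)}\le CM^2$. Normalize $u$ by $\sup_\alpha|c^\alpha|_2$, apply Lemma 1(c), and sum over the $5^d$ classes.

(b) For $L=2$, discard the bumps that vanish on the sphere and apply Lemma 1(d). With Lemma 1(a), this also covers $M<4$ at every depth.

For $M\ge4$, put $s=d/2+\gamma_L$ and $q=\lfloor M^{1-2/s}\rfloor$. Then $(M/q)^s\le CM^2$ and $|c^\alpha|_2\le M^{d/2-d/s}$. Part (a) gives the exponent $d/2+2-d/s=d/2+\gamma_{L+1}$. $\square$

## 3 Main Results

We first define the quantities that govern overfitting, and then state the theorems.

### 3.1 Characterization of Benign Overfitting

For a class $\mathcal F$ and $\kappa>0$, define the *noise correlation*
$$G_{\mathcal F}(k)=\mathbb E\sup_{u\in\mathcal F}\sum_{i\le k}\big(\varepsilon_iu(x_i)-\kappa|u(x_i)|\big).$$
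This is an offset complexity in the spirit of Liang et al. (2015). If $\mathcal F$ interpolates $n$ noise values, then $G_{\mathcal F}(n)$ is at least about $n$. We will show that near equality forces benign overfitting. The error is measured through
$$\varphi(t)=\mathbb E(\varepsilon_1t-\varepsilon_1^2)_+ ,$$
which is even and convex, and vanishes only at zero.

Next we fix the scales. Two sample sizes belong to the same *range* if they share both $H_n$ and $\lfloor100\log\log n\rfloor$. Let $n_0$ be the first element of the range of $n$, and put
$$m=n^{1/d},\qquad A=e^{\sqrt{\log n_0}},\qquad \gamma=\gamma_{H-1},\qquad \delta_\pm=m^{-2}A^{\pm4}.$$
Let $\Lambda$ be the largest power of two with $\Lambda^d\le n_0^{13/d}$. We write $\ell$ for any factor of the form $(\log n)^C$.

By (1), $\gamma\asymp(\log n)^{-a}$. Hence, for large $n$,
$$C^H\le\ell=m^{o(\gamma)},\qquad m^\gamma=A^{o(1)},\qquad A=m^{o(1)},\qquad m^{12.5}\le\Lambda^d\le m^{13}. \tag{2}$$

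Finally, take independent standard Gaussians $\xi=(\xi_Q)_{Q\in\mathcal Q_\Lambda}$, and define
$$\zeta=\sum_Q\xi_Q\,\mu(Q)^{-1/2}\mathbf 1_Q,\qquad W(\delta)=\mathbb E\sup\Big\{\int\zeta u\,\mathrm d\mu:\ u\in\mathcal B_{H-1},\ \|u\|_\infty\le\delta\Big\}.$$
The function $W$ measures how well a small function from the previous layer correlates with white noise. It is nondecreasing, and it depends on $n$ only through the range.

### 3.2 Main Theorems

**Benign Overfitting**

**Theorem 1.** Suppose that Assumptions 1–3 hold, and let $b=(2a-1)/4$. There is a set $\mathcal S\subset\mathbb N$, depending only on $d$ and $a$, such that
$$\sum_{n\le N,\ n\notin\mathcal S}\frac1n\le C(\log N)^{1-b}\qquad(N\ge2)$$
and
$$\|\hat f_n-f\|_{L^1(\mu)}\longrightarrow0\quad\text{in probability as }n\to\infty\text{ in }\mathcal S .$$

**Remark 2.** If $|f|\le B$, then clipping $\hat f_n$ to $[-B,B]$ gives squared $L^2$ error at most $2B\|\hat f_n-f\|_{L^1}$. The clipped predictor therefore attains the Bayes risk for the square loss along $\mathcal S$.

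The theorem follows from the next three results.

**Interpolation Inequality**

This result holds for every input distribution, and its constant is absolute.

**Theorem 2.** Let $\mathcal F$ be a bounded class that is separable in the sup norm and contains $0$. Let $0<\kappa\le\varphi(1)/2$, and let $\hat u$ be computed from $(x_i,\varepsilon_i)_{i\le n}$. Suppose that the event
$$\mathcal E=\{\hat u\in\mathcal F\text{ and }\hat u(x_i)=\varepsilon_i\text{ for all }i\le n\}$$
has probability at least $1-p$. Let $J$ be binomial with parameters $2n-\lceil n^{2/3}\rceil$ and $1/2$. Then, for large $n$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\varphi(\|\hat u\|_{L^1})\big]\le8\Big(\frac{\mathbb E\,G_{\mathcal F}(J)}n-1\Big)+C\big(\kappa+\sqrt p+n^{-1/3}\big).$$

**Noise Correlation**

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and take $\kappa=1/A$. Uniformly for $n/2\le k\le n$,
$$G_{\mathcal B_H}(k)\le\big(\tfrac12+o(1)\big)\sqrt n\,W(\delta_+).$$

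**Interpolation Cost**

**Theorem 4.** Suppose that Assumptions 1 and 2 hold. With probability tending to one,
$$K_n\le(2+o(1))\,\frac{\sqrt n}{W(\delta_-)}.$$

### 3.3 Discussion

The constants $1/2$ and $2$ both come from the identity $\sigma(t)=(t+|t|)/2$. At the frequencies needed to fit noise, the linear half is negligible. The other half can multiply a small function by a pattern of signs.

The product of the bounds in Theorems 3 and 4 is $(1+o(1))\,n\,W(\delta_+)/W(\delta_-)$. Depth makes $W$ decay so slowly that this ratio is close to one at almost every scale. Theorem 2 then leaves no room for error away from the data.

Several questions remain. The exceptional sample sizes arise because we control the decay of $W$ only on average, and we do not know whether any are needed. The threshold $48$ has not been optimized, although the geometric decay in (1) needs $d>4$. We make no claim about fixed depth, or about the interpolant reached by gradient descent.

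## 4 Proof of Theorems

Throughout this section, $n$ is large.

### 4.1 Benign Overfitting (Theorem 1)

**Lemma 5.** For $\delta\ge\delta_-$, we have $m^{-(4+o(1))\gamma/d}\le W(\delta)\le\ell$. In particular, $W(\delta)\ge A^{-o(1)}$. Moreover, $\mathbb E\sup_{g\in\mathcal B_H}\int\zeta g\,\mathrm d\mu\le\ell$.

*Proof.* Choose a $\mu$-random point $z_Q$ in each cell. Then $\int\zeta g\,\mathrm d\mu=\mathbb E_z\sum_Q\xi_Q\mu(Q)^{1/2}g(z_Q)$. Jensen's inequality, (F1) and Lemma 2 give both upper bounds.

For the lower bound, put $\lambda=\delta_-^{-2/d}=m^{(4+o(1))/d}$. Consider the bumps $\psi_\nu=\psi(\lambda z-\nu)$ with $\nu\in5\mathbb Z^d$ that are supported in $|z|\le1/2$. There are at least $c\lambda^d$ of them, and they do not overlap. By Lemma 4(b), every function
$$C^{-H}\lambda^{-d/2-\gamma}\sum_\nu\pm\psi_\nu$$
lies in $\mathcal B_{H-1}$ and is bounded by $\delta_-$.

Since $\Lambda/\lambda\to\infty$, each Gaussian $\int\zeta\psi_\nu\,\mathrm d\mu$ has variance at least $c\lambda^{-d}$. Matching its sign gives $W(\delta_-)\ge cC^{-H}\lambda^{-\gamma}$. Now use (2). $\square$

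**Proof of Theorem 1.** Put $\Delta_n=\log\big(W(\delta_+)/W(\delta_-)\big)\ge0$. Within one range, let
$$\omega(t)=-\log W(e^{-2t/d}),\qquad D=2d\log A.$$
Then $\omega$ is nondecreasing and $\Delta_n=\omega(\log n+D)-\omega(\log n-D)$.

By Lemma 5, the total increase of $\omega$ over the relevant interval is at most $C(\log n_0)^{1-a}$. For each $t$, the sum of $1/n$ over $|\log n-t|\le D$ is at most $2D+1$. The range therefore contributes at most $C(\log n_0)^{3/2-a}$ to $\sum\Delta_n/n$. Summing this geometric series over the ranges gives
$$\sum_{n\le N}\frac{\Delta_n}n\le C(\log N)^{1-2b}.$$
Let $\mathcal S$ consist of the large $n$ with $\Delta_n\le(\log n)^{-b}$. Markov's inequality gives the stated bound on its complement.

By Theorem 4 and Assumption 3, there is a deterministic $K=(2+o(1))\sqrt n/W(\delta_-)$ such that $\hat f_n\in K\mathcal B_H$ with probability tending to one. Take $\mathcal F=(K\mathcal B_H-f)\cup\{0\}$ and $\kappa=1/A$. Then
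$$G_{\mathcal F}(k)\le K\,G_{\mathcal B_H}(k)+(\kappa k+\sqrt k)\|f\|_\infty .$$
The event $J\notin[n/2,n]$ has probability at most $2e^{-cn^{1/3}}$. It is negligible because $K\le n$ and $G_{\mathcal B_H}(k)\le k$. Theorem 3 now yields
$$\mathbb E\,G_{\mathcal F}(J)/n\le(1+o(1))e^{\Delta_n}+o(1).$$
The right side tends to one along $\mathcal S$. Apply Theorem 2 to $\hat u=\hat f_n-f$. Since $\varphi$ is positive and increasing on $(0,\infty)$, the result follows. $\square$

### 4.2 Interpolation Inequality (Theorem 2)

**Proof of Theorem 2.** Draw $n'=2n-\lceil n^{2/3}\rceil$ pairs $(x_i,\varepsilon_i)$ and independent uniform signs $\eta_i$. Let $J$ count the positive signs. Write $u_i=u(x_i)$, and set
$$\rho_i(t)=\tfrac12\varepsilon_i^2-\tfrac12|\varepsilon_i|\,|t-\varepsilon_i|,\qquad Z(u)=\sum_{i\le n'}\Big(\tfrac12\varepsilon_iu_i-\kappa|u_i|+\eta_i\rho_i(u_i)\Big).$$

*Upper bound.* We use contraction with a drift term (Meir and Zhang, 2003). Since $\rho_i$ is $\frac12|\varepsilon_i|$-Lipschitz, any bounded functional $D$ satisfies
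$$\begin{aligned}\mathbb E_{\eta_i}\sup_u\big[D(u)+\eta_i\rho_i(u_i)\big]&\le\tfrac12\sup_{u,u'}\big[D(u)+D(u')+\tfrac12|\varepsilon_i||u_i-u_i'|\big]\\&=\mathbb E_{\eta_i}\sup_u\big[D(u)+\tfrac12\eta_i\varepsilon_iu_i\big].\end{aligned}$$
Applying this to each index in turn gives
$$\mathbb E\sup_{\mathcal F}Z\le\mathbb E\sup_{\mathcal F}\sum_{i:\ \eta_i=1}\big(\varepsilon_iu_i-\kappa|u_i|\big)=\mathbb E\,G_{\mathcal F}(J). \tag{3}$$

*Lower bound.* We always have $\sup Z\ge Z(0)=0$. Condition on signs with $J\le n$. Complete the $J$ positively signed pairs to $n$ pairs by fresh draws, and compute $\hat u$ from them. This training sample has the required law, and it is independent of the negatively signed pairs.

On $\mathcal E$, a positive index contributes $\varepsilon_i^2-\kappa|\varepsilon_i|$ to $Z(\hat u)$. A negative index contributes
$$(\varepsilon_i\hat u_i-\varepsilon_i^2)_+-\kappa|\hat u_i| .$$
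By Jensen's inequality, the conditional mean of the latter is at least $\varphi(t)-\kappa t$, where $t=\|\hat u\|_{L^1}$. This is at least $\varphi(t)/2-\kappa$, because $\varphi(t)\ge t\varphi(1)$ for $t\ge1$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal E}\varepsilon_i^2]\ge1-\sqrt{3p}$.

Let $\Psi$ be the left side of the theorem. Since $n'-J\ge n/2$, we obtain
$$\mathbb E[\sup Z\mid\eta]\ge J+n\Psi/4-2n(\kappa+\sqrt{3p})\qquad\text{on }\{J\le n\}.$$
Finally, $\mathbb P(J\le n)\ge1/2$ and $\mathbb E[J\mathbf 1_{J\le n}]\ge n-Cn^{2/3}$. Average over the signs and compare with (3). $\square$

### 4.3 Noise Correlation (Theorem 3)

Let $M_-$ be the largest power of two not exceeding $m/A$. For a cell $Q$, let $k_Q$ count the points among $x_1,\dots,x_k$ that lie in it. Call the points *regular* if, for all powers of two $M\le M_-$, all $Q\in\mathcal Q_M$ and all linear $\phi$,
$$\Big|\frac{k_Q}{k\mu(Q)}-1\Big|\le\frac{\log n}{\sqrt{n\mu(Q)}},\qquad \sup_Q\phi^2\le\frac C{k_Q}\sum_{x_i\in Q}\phi(x_i)^2. \tag{4}$$

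In facet coordinates, $\phi$ is an affine function divided by $|(z,1)|$. Equivalence of norms for affine functions on a cube gives the population version of the second inequality. Also, $n\mu(Q)\ge cA^d$. Apply Bernstein's inequality to the counts, and to the Gram entries of an orthonormal basis on each cell. It follows that the points are regular with probability at least $1-n^{-4}$.

Fix regular points. Let $P_M$ be the orthogonal projection in $\mathbb R^k$ onto the functions that are linear on each cell of $\mathcal Q_M$. By (4), it is bounded in sup norm on each cell, and $(P_M)_{ii}\le CM^d/n$. Lemma 3 then gives
$$k^{-1}|(I-P_M)g|_1\le CM^{-2}\qquad\text{for all }L\text{ and }g\in\mathcal B_L.$$
Using $|v|_2^2\le|v|_1|v|_\infty$ and Lemma 1(a), we get
$$k^{-1/2}\big|(I-P_M)(|g|-|g'|)\big|_2\le CM^{-1}\|g-g'\|_\infty^{1/2},\qquad g,g'\in\mathcal B_L. \tag{5}$$
Define the widths of the high-frequency part and of the small functions by
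$$T_L(M)=\mathsf w\big((I-P_M)\mathcal B_L\big),\qquad R_L(\delta)=\mathsf w\big(\{u\in\mathcal B_L:\|u\|_\infty\le\delta\}\big).$$

**Lemma 6.** For regular points, $L\le H$, $M\le M_-$ and $1/n\le\delta\le1$,
$$T_{L+1}(M)\le\tfrac12T_L(M)+\tfrac12R_L(\delta)+\ell_0M^{-1}\delta^{-1/2},\qquad \ell_0=C2^H\log n. \tag{6}$$
Consequently, $T_L(M)\le\ell M^{-\gamma_L/3}$ for $2\le L\le H$.

*Proof.* Taking a closed convex hull does not change $\mathsf w$, and $\sigma(g)=(g+|g|)/2$. It therefore suffices to bound the expected supremum of
$$\pm X_g,\qquad X_g=k^{-1/2}\langle\varepsilon,(I-P_M)|g|\rangle,\quad g\in\mathcal B_L .$$

Take nets $\mathcal N_j$ from Lemma 2 with mesh $\delta_j=2^j\delta$, ending with $\{0\}$ once $\delta_j\ge1$. Link each element to a nearest element of the next net. By (5) and (F2),
$$\mathbb E\max_{g_0\in\mathcal N_0}|X_{g_0}|\le C\sum_jM^{-1}\delta_j^{1/2}\cdot\frac{2^H\log n}{\delta_j}\le\ell_0M^{-1}\delta^{-1/2}.$$

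For $g_0\in\mathcal N_0$, let $\mathcal T=\{g\in\mathcal B_L:\|g-g_0\|_\infty\le\delta\}$ and $Y_{g_0}^\pm=\sup_{g\in\mathcal T}\pm(X_g-X_{g_0})$. By (F1), and by the symmetry and convexity of $\mathcal B_L$,
$$\mathbb EY_{g_0}^\pm\le\mathsf w(\mathcal T)=\mathsf w\big(\tfrac12(\mathcal T-\mathcal T)\big)\le R_L(\delta).$$
By (5), $Y_{g_0}^\pm$ is $CM^{-1}\delta^{1/2}$-Lipschitz in $\varepsilon$. By (F2), maximizing over $g_0$ and the sign adds at most $\ell_0M^{-1}\delta^{-1/2}$. This proves (6).

For the second claim, note that $\mathcal B_1$ spans a space of dimension $d+2$. Hence $T_1(M)\le C/M$ and $R_1(\delta)\le C\delta$. Taking $\delta=M^{-2/3}$ in (6) settles $L=2$.

Suppose that $T_L(M)\le c_L\ell_0M^{-\beta}$ for all admissible $M$, with $\beta=\gamma_L/3$. Put
$$\lambda_*=M^{1/(d/4+3\beta/2)},\qquad \delta=\lambda_*^{-d/2-\beta}\ge M^{-2},$$
and let $\lambda\le M$ be the least power of two with $\lambda\ge\lambda_*$. Since $P_\lambda$ has rank at most $C\lambda^d$,
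$$R_L(\delta)\le T_L(\lambda)+C\delta\lambda^{d/2}.$$
Also $M^{-1}\delta^{-1/2}=\lambda_*^{-\beta}$, so (6) gives $T_{L+1}(M)\le(c_L+C)\ell_0\lambda_*^{-\beta}$. By (1), $\lambda_*^{-\beta}=M^{-\gamma_{L+1}/3}$. $\square$

**Proof of Theorem 3.** We first compare $R_{H-1}$ with $W$. Let $\Lambda'$ be the largest power of two not exceeding $\Lambda/A$. Since $12.5/3>4$, Lemmas 5 and 6 together with (2) give
$$T_{H-1}(\Lambda')+T_{H-1}(M_-)\le m^{-(12.5/3-o(1))\gamma/d}=o(W(\delta_+)). \tag{7}$$

Let $\Pi$ be the orthogonal projection in $\mathbb R^k$ onto the functions that are constant on the cells of $\mathcal Q_\Lambda$. Decompose
$$u=\Pi u+(I-\Pi)(I-P_{\Lambda'})u+(I-\Pi)P_{\Lambda'}u .$$
The second term has width at most $T_{H-1}(\Lambda')$.

For the third term, consider a linear function on a cell of $\mathcal Q_{\Lambda'}$. On each subcell in $\mathcal Q_\Lambda$, it oscillates by at most $C\Lambda'/\Lambda$ times its supremum on the cell. By (4), $\|(I-\Pi)P_{\Lambda'}\|_{\mathrm{op}}\le C/A$. The third term thus has width at most $\ell/A$.

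For the first term, put $\xi_Q=k_Q^{-1/2}\sum_{x_i\in Q}\varepsilon_i$. Given the points, these are independent standard Gaussians, and
$$k^{-1/2}\langle\varepsilon,\Pi u\rangle=\sum_Q\xi_Q(kk_Q)^{-1/2}\sum_{x_i\in Q}u(x_i).$$
By (4) and (F1), replacing $k_Q$ by $k\mu(Q)$ changes the expected supremum by a factor $1+o(1)$. The resulting process is $k^{-1}\sum_i\zeta(x_i)u(x_i)$, where $\zeta$ can be taken independent of the points. Symmetrization and Lemma 2 give
$$\mathbb E\sup_{u\in\mathcal B_{H-1}}\Big|\frac1k\sum_i\zeta(x_i)u(x_i)-\int\zeta u\,\mathrm d\mu\Big|\le\frac{C2^H\,\mathbb E\|\zeta\|_\infty}{\sqrt k}\le\ell\sqrt{\Lambda^d/n}.$$
Since $W(\delta_+)\ge A^{-o(1)}$, we conclude that
$$\mathbb E\big[\mathbf 1_{\rm regular}\,R_{H-1}(\delta_+)\big]\le(1+o(1))W(\delta_+).$$
Insert this and (7) into (6), and use $M_-^{-1}\delta_+^{-1/2}\le2/A$. We obtain
$$\mathbb E\big[\mathbf 1_{\rm regular}\,T_H(M_-)\big]\le\big(\tfrac12+o(1)\big)W(\delta_+). \tag{8}$$

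The offset absorbs the low frequencies. For $u\in\mathcal B_H$,
$$\langle\varepsilon,u\rangle-\kappa|u|_1\le\langle\varepsilon,(I-P_{M_-})u\rangle+\sum_i\big(|(P_{M_-}\varepsilon)_i|-1/A\big)_+ .$$
For regular points, each $(P_{M_-}\varepsilon)_i$ has variance at most $CA^{-d}$. The last sum then has mean at most $ne^{-cA^{d-2}}$. Irregular samples contribute at most $n^{-3}$ to $G_{\mathcal B_H}(k)$. The theorem follows from (8). $\square$

### 4.4 Interpolation Cost (Theorem 4)

**Proof of Theorem 4.** Put
$$M_+=mA,\qquad \delta=\delta_-,\qquad N_\Lambda=n\Lambda^{-d}\ge m^{d-13}.$$
Call an index $i$ *isolated* if no other sample point lies within distance $\sqrt{d+1}/M_+$ of $x_i$. We first fit the noise approximately at the isolated indices, and then correct the residual.

Call a rotation $O$ *good* if the points $(Ox_i)_{i\le n}$ are regular. With probability at least $1-n^{-2}$, the rotations that are not good have Haar measure at most $n^{-2}$. Condition on such inputs in Steps 1–3.

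*Step 1: construction.* Independently draw a Haar rotation $O$, a uniform shift $t\in[0,1]^{d+1}$, and uniform signs $\eta_{j,l}$. Writing $x^{(j)}$ for the coordinates of $x$, define
$$s(x)=\prod_{j\le d+1}\eta_{j,\lfloor M_+x^{(j)}+t_j\rfloor},\qquad \theta(x)=\prod_{j\le d+1}\min\big\{1,\,A\operatorname{dist}(M_+x^{(j)}+t_j,\mathbb Z)\big\}.$$
The carrier $v=s\theta$ is a product of $d+1$ continuous piecewise linear functions of one coordinate. Lemma 1 gives $\|v\|_{(H-1)}\le CM_+^2A$. The law of $\theta(x)$ does not depend on $x$, and $\mathbb P(\theta(x)<1)\le C/A$.

Let $u_\xi$ be a measurable maximizer in the definition of $W(\delta)$. Replacing it by $(u_\xi-u_{-\xi})/2$, we may assume that it is odd in $\xi$. For good $O$, let $k_Q$ count the rotated points in $Q\in\mathcal Q_\Lambda$, and take
$$\xi_Q=k_Q^{-1/2}\sum_{j:\ Ox_j\in Q}s(x_j)\varepsilon_j .$$
For fixed $O,t,\eta$, these are independent standard Gaussians. Define
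$$F(x)=\tfrac12\,\mathbb E_{O,t,\eta}\Big[\mathbf 1_{\rm good}\big(|u_\xi(Ox)+\delta v(x)|-|u_\xi(Ox)-\delta v(x)|\big)\Big].$$
By Lemma 1(a),
$$\|F\|_{(H)}\le2\big(1+\delta\|v\|_{(H-1)}\big)\le2+C/A. \tag{9}$$

Let $[y]_c$ denote $y$ clipped to $[-c,c]$. Then
$$F(x_i)=\mathbb E_{O,t,\eta}\big[\mathbf 1_{\rm good}\,s(x_i)\Phi(\xi)\big],\qquad \Phi(\xi)=[u_\xi(Ox_i)]_{\delta\theta(x_i)}.$$
The function $\Phi$ depends on $i,O,t$, but not on $\eta$. It is odd and bounded by $\delta$. Its expansion in orthonormal Hermite polynomials $h_{\mathbf k}$ therefore has the form
$$\Phi(\xi)=\sum_Qb_Q\xi_Q+\Phi_{\ge3}(\xi),\qquad \Phi_{\ge3}=\sum_{|\mathbf k|\ge3}a_{\mathbf k}h_{\mathbf k},\qquad \sum_Qb_Q^2+\sum_{\mathbf k}a_{\mathbf k}^2\le\delta^2 .$$

*Step 2: the nonlinear part averages out.* Fix a good $O$ and a shift $t$. Let $s',\xi'$ be built from an independent copy $\eta'$ of the signs. The pairs $(\xi_Q,\xi_Q')$ are independent across cells, with correlations
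$$r_Q=k_Q^{-1}\sum_{Ox_j\in Q}s(x_j)s'(x_j).$$
Hermite orthogonality and Hölder's inequality give
$$\mathbb E_\varepsilon\big(\mathbb E_\eta[s(x_i)\Phi_{\ge3}(\xi)]\big)^2=\mathbb E_{\eta,\eta'}\Big[s(x_i)s'(x_i)\sum_{|\mathbf k|\ge3}a_{\mathbf k}^2\prod_Qr_Q^{\mathbf k_Q}\Big]\le\delta^2\max_Q\mathbb E|r_Q|^3 .$$

The values of $s$ on distinct cubes of the shifted grid are orthogonal. After rotation, each grid cube meets at most $C$ cells of $\mathcal Q_{M_-}$. By (4), it contains at most $CA^d$ sample points. Hence $\mathbb Er_Q^2\le CA^d/N_\Lambda$. By (F3), the last display is at most $m^{o(1)}\delta^2N_\Lambda^{-3/2}$. Jensen's inequality preserves this bound when we average over $O$ and $t$.

*Step 3: the linear part reproduces the noise.* Let $Q(j)$ be the cell containing $Ox_j$. After averaging over $\eta$, the linear part is
$$\sum_jb_{Q(j)}k_{Q(j)}^{-1/2}\varepsilon_j,$$
where $j$ runs over the points in the grid cube of $x_i$.

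Let $\bar F$ be the average of $F$ over the noise at the non-isolated indices. By convexity, it satisfies (9), and the bound of Step 2 still holds. Its linear part vanishes at non-isolated indices. At an isolated index it equals $\chi_i\varepsilon_i$, where
$$\chi_i=\mathbb E_{O,t}\big[\mathbf 1_{\rm good}\,b_{Q(i)}k_{Q(i)}^{-1/2}\big].$$

By (4), replacing $\mathbf 1_{\rm good}k_Q^{-1/2}$ by $(n\mu(Q))^{-1/2}$ changes $\chi_i$ by at most $\ell\delta/N_\Lambda$. Now $b_Q=\mathbb E[\xi_Q\Phi]$, and $Ox_i$ has law $\mu$. The resulting number is therefore the same for all $i$:
$$\chi=n^{-1/2}\,\mathbb E_{\vartheta,\xi}\int\zeta\,[u_\xi]_{\delta\vartheta}\,\mathrm d\mu,$$
where the scalar $\vartheta$ has the law of $\theta(x)$.

If $\vartheta=1$, the expectation over $\xi$ is $W(\delta)$. Otherwise its absolute value is at most $\ell$ by Lemma 5, because $[u_\xi]_{\delta\vartheta}\in4\mathcal B_H$. Thus
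$$\chi=(1+o(1))\,W(\delta)/\sqrt n=m^{-d/2+o(1)}. \tag{10}$$

We have shown that $\bar F(x_i)/\chi=\varepsilon_i\mathbf 1_{i\text{ isolated}}+e_i$, with
$$\mathbb Ee_i^2\le m^{o(1)}\chi^{-2}\delta^2N_\Lambda^{-3/2}\le m^{(31-d)/2+o(1)}.$$
By Markov's inequality, with probability at least $1-1/A$,
$$|e|_2\le\sqrt n\,m^{(31-d)/4+o(1)}. \tag{11}$$

*Step 4: interpolating an arbitrary residual.* Put $M_0=m^2A$ and $q=\lfloor M_0^{1-4/d}\rfloor$. For each facet, let $z$ be the coordinates other than the one normal to it. A union bound shows that the following holds with probability $1-O(n^2M_0^{-d})=1-o(1)$: whenever $x_i$ lies over a facet,
$$|z(x_i)-z(x_j)|_\infty>5/M_0\qquad\text{for all }j\ne i.$$

Given $r\in\mathbb R^n$, assign to $x_i$ the bump $r_i\psi(M_0z-\lfloor M_0z(x_i)\rfloor)$. The sum $F^r$ of these bumps interpolates $r$. Apply Lemma 4 on each facet. Since $\Gamma_{H-1}(M_0/q)\le A^{o(1)}M_0^2$,
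$$\|F^r\|_{(H)}\le A^{o(1)}M_0^2\ \max_B\Big(\sum_{x_i\in B}r_i^2\Big)^{1/2}. \tag{12}$$
Here $B$ runs over the regions corresponding to the blocks of Lemma 4. There are $O(M_0^4)$ of them, each of measure $O(M_0^{-4})$.

With probability tending to one, every region contains at most $CnM_0^{-4}$ points, of which at most $CnM_0^{-4}A^{-d}$ are non-isolated. To see the second bound, count the ordered pairs $i\ne j$ with $x_i\in B$ and $|x_i-x_j|\le\sqrt{d+1}/M_+$. Its mean is $O(nM_0^{-4}A^{-d})$. Its variance obeys the same bound, because disjoint pairs are independent and pairs sharing one index contribute $O(n^3M_0^{-4}M_+^{-2d})$. Chebyshev's inequality and a union bound give failure probability $O(M_0^8A^d/n)=o(1)$. The first bound follows in the same way for a binomial count. We may also assume that $\max_i|\varepsilon_i|\le\log n$.

*Step 5: conclusion.* Extend $f$ to a compactly supported Hölder function on $\mathbb R^{d+1}$, and mollify it at scale $m^{-1/4}$. The result $f_1$ satisfies $\|f-f_1\|_\infty\le m^{-c}$. By Lemma 1(d), $\|f_1\|_{(H)}\le Cn^{1/4}$.

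The residual of $f_1+\bar F/\chi$ at $x_i$ is
$$(f-f_1)(x_i)+\varepsilon_i\mathbf 1_{i\text{ not isolated}}-e_i .$$
By (11), (12) and the two counting bounds, these three vectors can be interpolated with norms at most
$$\sqrt n\,m^{-c+o(1)},\qquad \sqrt n\,A^{-d/2+o(1)},\qquad \sqrt n\,m^{(47-d)/4+o(1)},$$
respectively. Since $d\ge48$ and $W\le\ell$, each is $o(\sqrt n/W(\delta_-))$. Adding these corrections to $f_1+\bar F/\chi$ gives an exact interpolant. By (9) and (10), its norm is at most $(2+o(1))\sqrt n/W(\delta_-)$. $\square$
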